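\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\pr}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\pd}{\mathcal{PD}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\COMP}{\texttt{COMP}}
\newcommand{\DD}{\texttt{DD}}
\newcommand{\SCOMP}{\texttt{SCOMP}}
\newcommand{\SSS}{\texttt{SSS}}
\newcommand{\SLP}{\texttt{SLP}}

\begin{document}

\title{Robust decoding of Bernoulli group tests:\\ beyond definite defectives, with a matching low-degree bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study noiseless nonadaptive group testing of $N$ items, $K=N^{1-\beta}$ of them defective, with a Bernoulli$(\nu/K)$ design. If the \DD\ or \SSS\ algorithm is sure to find the defective set, then it still finds it when the data are replaced by any more informative data. We call this property robustness, and ask what rate a robust polynomial-time algorithm can achieve. We show that a sequence of linear programs robustly achieves every rate below an explicit value $R^\circ(\beta)$. This strictly exceeds the rate of \DD\ for all $\beta>1/2$, and is about $0.548$, against $0.531$, for $\beta\ge0.546$. Above $R^\circ(\beta)$, either decoding is impossible, or the data can be sharpened into a planted partition problem in which polynomials of degree up to a fixed power of $N$ do asymptotically no better than a constant guess. So $R^\circ(\beta)$ is the exact limit, provided that this planted problem has no polynomial-time algorithm.
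\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{General introduction}

In group testing we look for a set $\K$ of $K$ defective items among $N$. A test is a subset of the items, and is positive exactly when it meets $\K$. In a Bernoulli design all the tests are drawn in advance, by putting each item in each test with the same probability. A set of items that would produce the observed outcomes is called \emph{satisfying}.

Aldridge, Baldassini and Johnson \cite{abj} compared four detection algorithms for this design. For three of them, success can be described without mentioning the individual tests. The \COMP\ algorithm of \cite{chan} succeeds when every satisfying set is contained in $\K$. The definite defectives algorithm \DD\ succeeds when every satisfying set contains $\K$. The smallest satisfying set algorithm \SSS\ is sure to succeed when every other satisfying set is larger than $\K$. Hence none of the three can be misled by better information. Someone may add tests, repeat tests, or replace a positive pool by a positive part of it, and may do so maliciously and with knowledge of $\K$. This only removes satisfying sets, so the answer stays correct. We call such success \emph{robust}.

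There is no such guarantee for the fourth algorithm, \SCOMP, or for other methods that score an item by counting its positive tests. Repeating some of the tests changes these scores while leaving the satisfying sets as they were.

In sparse regimes \DD\ learns $1/(e\ln2)\approx0.531$ bits per test. The \SSS\ algorithm learns a full bit per test, but is not known to be efficient. This suggests our question.
\begin{quote}
\emph{With a Bernoulli design, is \DD\ the best algorithm that is both efficient and robust? If not, what is the best rate?}
\end{quote}
We prove that \DD\ is not the best. The rate we obtain is
\begin{equation}\label{eq:R}
R^\circ(\beta)=\frac1{\ln2}\,\max_{1/2\le\nu\le1}\ \min\Big\{\nu e^{-\nu}+(1-e^{-\nu})(\nu-1-\ln\nu),\ \ \nu e^{-\nu}\frac{\beta}{1-\beta}\Big\},
\end{equation}
where $K=N^{1-\beta}$. We also give a reduction and a low-degree lower bound that take effect at exactly the same rate. Thus the gain over \DD\ is small, and the evidence is that no larger gain is available.

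\subsection{Paper outline}

Section~\ref{sec:def} defines robustness. Section~\ref{sec:alg} introduces the sequential linear programming algorithm \SLP, which repeatedly solves a linear relaxation of \SSS, using each solution as the next objective. Section~\ref{sec:rates} states our results, which are of three kinds.
\begin{description}
\item[Achievability.] Below $R^\circ(\beta)$, and for a suitable test density, the Euclidean norm has no spurious stationary point on the relaxed polytope (Theorem~\ref{thm:land}). Extra constraints that $\K$ satisfies cannot destroy this property, so \SLP\ succeeds robustly (Theorem~\ref{thm:ach}).
\item[Upper bounds.] Above $R^\circ(\beta)$, either no algorithm succeeds, or a robust algorithm must solve what we call the hidden partition problem (Theorem~\ref{thm:red}). Low-degree polynomials cannot solve that problem (Theorem~\ref{thm:ld}).
\item[Limits of the relaxation.] The condition on the number of tests in our geometric result is sharp, and the usual single linear program is not exact above the rate of \DD\ (Proposition~\ref{prop:frac}).
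\end{description}
The longer proofs are in the appendices.

\subsection{Previous work}

It was shown in \cite{abj} that \DD\ achieves the rate $\frac1{e\ln2}\min\{1,\frac\beta{1-\beta}\}$, and that \SSS\ does no better for $\beta\le1/2$. The capacity of Bernoulli designs was determined by Scarlett and Cevher \cite{sc16} and Aldridge \cite{acap}; it equals $1$ for $\beta\ge2/3$. The linear relaxation of \SSS\ is studied by Malioutov and Malyutov \cite{mm}, and Aldridge \cite{aopt} observed that both it and \SCOMP\ succeed whenever \DD\ does. We know of no earlier efficient algorithm that has been shown to succeed robustly on Bernoulli designs above the rate of \DD.

Without robustness one can do better. Separate decoding of items \cite{sc18} recovers all but $o(K)$ defectives at rate $\ln2\approx0.693$, and its rate for exact recovery tends to $\ln2$ as $\beta\to1$. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{cghl} attain the best nonadaptive rate efficiently, with a spatially coupled design and a decoder tailored to it. Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik \cite{cghwz} prove low-degree lower bounds for a detection version of the unmodified problem. Our upper bound concerns recovery, and it begins well below $\ln2$.

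Our notion of robustness follows the semi-random models of Blum and Spencer \cite{bs} and Feige and Kilian \cite{fk}. Moitra, Perry and Wein \cite{mpw} showed that helpful changes can move an information-theoretic threshold, and Kelner et al.\ \cite{kllst} study added measurements in compressed sensing. Treating a $0$--$1$ program as a concave minimisation goes back to Raghavachari \cite{rag}, and successive linearisation is a standard method for such problems \cite{man,cwb}. What is new here is its analysis for group testing, which uses a potential function in the manner of drifting games \cite{schapire}. The proof of Theorem~\ref{thm:ld} uses the method of Schramm and Wein \cite{sw}.

\section{Definitions and notation}\label{sec:def}

We fix $\beta\in(0,1)$ and $\nu,c>0$, and write
\[
K=\lceil N^{1-\beta}\rceil,\qquad L=\ln(N/K),\qquad p=\nu/K,\qquad T=\lceil cKL\rceil .
\]
The defective set $\K$ is uniform among the sets of size $K$. There are $T$ tests, and each contains each item independently with probability $p$. The \emph{rate} $\log_2\binom NK/T$ tends to $1/(c\ln2)$. The abbreviation `whp' means with probability tending to $1$ as $N\to\infty$.

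A test is \emph{private} to $i$ if $i$ is its only defective. A defective with no private test is \emph{masked}, and a nondefective in no negative test is \emph{intruding}. We write $T_0$, $T_1$ and $T_+$ for the numbers of negative, private and positive tests. Whp,
\begin{equation}\label{eq:counts}
T_0=(e^{-\nu}+o(1))T,\qquad T_1=(\nu e^{-\nu}+o(1))T,\qquad T_+=(1-e^{-\nu}+o(1))T .
\end{equation}

\begin{definition}
An \emph{instance} $\I$ is a finite list of tests, each marked positive or negative. A set \emph{satisfies} $\I$ if it meets all the positive tests and none of the negative ones. The \emph{possible defectives} $\pd(\I)$ are the items in no negative test.

An instance $\I'$ is a \emph{refinement} of $\I$ if $\K$ satisfies $\I'$ and every set that satisfies $\I'$ also satisfies $\I$.
\end{definition}

From now on $\I$ denotes the random Bernoulli instance.

\begin{definition}
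An algorithm \emph{succeeds robustly} on $\I$ if it returns $\K$ on every refinement $\I'$ of $\I$. It is given $\I'$ alone. It \emph{robustly achieves} the rate $R$ if, for some $\nu$ and some $c$ with $1/(c\ln2)\ge R$, it succeeds robustly whp.
\end{definition}

For $z\in[0,1]^N$ and a set $t$ of items, let $z(t)=\sum_{j\in t}z_j$. The \emph{fractional satisfying sets} of mass at most $k$ form the polytope
\[
P_k(\I)=\Big\{z\in[0,1]^N:\ z(t)=0\text{ for negative }t,\quad z(t)\ge1\text{ for positive }t,\quad \sum_jz_j\le k\Big\}.
\]

\begin{lemma}\label{lem:mono}
If $\I'$ is a refinement of $\I$, then $\one_\K\in P_K(\I')\subseteq P_K(\I)$.
\end{lemma}

\begin{proof}
The set $\pd(\I')$ satisfies $\I'$, and hence $\I$, so it avoids the negative tests of $\I$. Let $t$ be a positive test of $\I$. Then $\pd(\I')\setminus t$ does not satisfy $\I$, so it does not satisfy $\I'$. Therefore some positive test $t'$ of $\I'$ has $t'\cap\pd(\I')\subseteq t$. Every $z\in P_K(\I')$ is supported on $\pd(\I')$, so $z(t)\ge z(t')\ge1$.
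\end{proof}

One function appears throughout. For real $r$ and $M>0$, let
\begin{equation}\label{eq:V}
V(r,M)=\sup_{\lambda\ge0}\big\{\lambda r-\nu M(e^\lambda-1)\big\}=
\begin{cases} r\ln\dfrac r{\nu M}-r+\nu M& r\ge\nu M,\\[2mm] 0& r\le\nu M,\end{cases}
\end{equation}
which is the upper tail exponent of a Poisson distribution. We put
\begin{equation}\label{eq:rho}
\rho(\nu)=\nu e^{-\nu}+(1-e^{-\nu})V(1,1).
\end{equation}
For $\nu\le1$ this is the first term of the minimum in \eqref{eq:R}, and for $\nu\ge1$ it is $\nu e^{-\nu}$.

\section{Algorithms}\label{sec:alg}

\subsection{One linear program}

The usual relaxation of \SSS\ minimises $\sum_jz_j$ over the fractional satisfying sets. By Lemma~\ref{lem:mono}, it succeeds robustly whenever $P_K(\I)=\{\one_\K\}$. We shall see in Proposition~\ref{prop:frac} that this fails above the rate of \DD. The offending points keep some mass on each defective, and spread the rest thinly over a large number of intruders. It is therefore natural to reward concentration.

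\subsection{Sequential linear programming -- \SLP\ algorithm}

We have $\|z\|_2^2\le k$ on $P_k$, with equality exactly at the satisfying sets of size $k$. The \SLP\ algorithm climbs this convex function by linearising it. Given an instance $\I'$, it does the following for each $k\in\{1,\dots,N\}$ such that $P_k(\I')$ is nonempty.
\begin{enumerate}
\item Let $z$ be any vertex of $P_k(\I')$.
\item Find a vertex $z'$ of $P_k(\I')$ that maximises $\ip z{z'}$.
\item If $\ip z{z'-z}>1/N$, replace $z$ by $z'$ and return to step 2. Otherwise record the set $A_k=\{j:z_j>1/2\}$.
\end{enumerate}
It then outputs a smallest recorded set that satisfies $\I'$, if there is one.

Each replacement increases $\|z\|_2^2$ by more than $2/N$, since $\|z'\|_2^2\ge\|z\|_2^2+2\ip z{z'-z}$. So \SLP\ solves $O(N^3)$ linear programs, and its running time is polynomial in $N$ and the size of $\I'$. It does not need to know $K$, $p$ or $T$.

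\section{Bounds on rates}\label{sec:rates}

Our main result says that, from every other point of the polytope, the norm increases in the direction of the true defective set.

\begin{theorem}\label{thm:land}
Suppose that $1/2\le\nu<1$ and
\begin{equation}\label{eq:cond}
c\rho(\nu)>1,\qquad c\nu e^{-\nu}>\frac{1-\beta}\beta .
\end{equation}
Then there is a constant $c_0>0$ such that whp every $z\in P_K(\I)$ satisfies
\begin{equation}\label{eq:land}
\ip z{\one_\K-z}\ \ge\ c_0\sum_{i\in\K}(1-z_i).
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{ap:ach}. It gives our lower bound on the rate at once.

\begin{theorem}\label{thm:ach}
Under the hypotheses of Theorem~\ref{thm:land}, whp \SLP\ succeeds robustly. Hence, for each $\beta\in(0,1)$, it robustly achieves every rate below $R^\circ(\beta)$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:land} and let $\I'$ be a refinement. By Lemma~\ref{lem:mono}, \eqref{eq:land} holds on $P_K(\I')$, which contains $\one_\K$. When the run with $k=K$ stops, the left side of \eqref{eq:land} is at most $1/N$. So $\sum_{j\notin\K}z_j\le\sum_{i\in\K}(1-z_i)<1/2$ for large $N$, and $A_K=\K$. The left side of \eqref{eq:land} is nonpositive at every $0$--$1$ vector, so no other set of size at most $K$ satisfies $\I'$. The output is therefore $\K$. The statement about rates follows by optimising over $\nu$, using continuity at $\nu=1$.
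\end{proof}

By Lemma~\ref{lem:shape}, $\rho$ has a unique maximum at $\nu^*\approx0.547$, where $\rho(\nu^*)\approx0.3799$, and it decreases strictly from there to $\rho(1)=1/e$. For $\beta>1/2$, taking $\nu$ slightly below $1$ makes both terms in \eqref{eq:R} larger than $1/e$. Thus
\[
R^\circ(\beta)\ \begin{cases}
=\dfrac1{e\ln2}\,\dfrac\beta{1-\beta}&\text{for }\beta\le1/2,\\[3mm]
>\dfrac1{e\ln2}\approx0.531&\text{for }\beta>1/2,\\[3mm]
=\dfrac{\rho(\nu^*)}{\ln2}\approx0.548&\text{for }\beta\ge0.546 .
\end{cases}
\]

For the upper bound we need an auxiliary problem.

\begin{definition}
In the \emph{hidden partition problem} $\mathrm{HP}(K,H,n)$ we observe a binary matrix $Y$ with $n$ rows and $KH$ columns. A uniformly random set of $K$ columns is \emph{planted}. Each row independently chooses a uniform planted column, its \emph{owner}, and has a one there and zeros in the other planted columns. The entries of the remaining columns are independent Bernoulli$(1/K)$ variables. The task is to find the planted columns.
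\end{definition}

Every column of $Y$ has the same distribution. The planted ones are distinguished only by the fact that together they partition the rows.

\begin{theorem}\label{thm:red}
Let $\nu>0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $c\nu e^{-\nu}<(1-\beta)/\beta$, then every algorithm recovers $\K$ from $\I$ with probability $o(1)$.
\item[(b)] Suppose that $c\rho(\nu)<1$. Then there are $\kappa\in(0,1-\beta)$ and $n=\Theta(KL)$ such that $\I$ can be coupled with a sample $Y$ of $\mathrm{HP}(K,\lceil N^\kappa\rceil,n)$ as follows. The columns of $Y$ are labelled by uniformly random distinct items, independently of the sample, and the labels of the planted columns form $\K$. Whp, the instance whose positive tests are the rows of $Y$, and whose one negative test consists of all unused items, is a refinement of $\I$.
\end{enumerate}
If $1/(c\ln2)>R^\circ(\beta)$, then the hypothesis of (a) or of (b) holds.
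\end{theorem}

\begin{theorem}\label{thm:ld}
Let $0<\kappa<1-\beta$, $H=\lceil N^\kappa\rceil$ and $n=\Theta(KL)$. Let $Y$ be drawn from $\mathrm{HP}(K,H,n)$, and let $x$ be the indicator that its first column is planted. Uniformly over real polynomials $f$ of degree at most $H^{1/11}$,
\[
\E\,(f(Y)-x)^2\ \ge\ (1-o(1))\operatorname{Var}(x).
\]
\end{theorem}

Theorem~\ref{thm:red} is unconditional: a polynomial-time algorithm that robustly achieved a rate above $R^\circ(\beta)$ would solve one of these hidden partition problems whp. Theorem~\ref{thm:ld} is the customary evidence that no such algorithm exists, but it is not a proof of hardness for all polynomial-time algorithms.

Finally, we have two unconditional limits on the polytope itself.

\begin{proposition}\label{prop:frac}
Let $\nu>0$ be arbitrary.
\begin{enumerate}
\item[(a)] If $c\rho(\nu)<1$, then whp $P_K(\I)$ has a point that vanishes on $\K$, so \eqref{eq:land} fails.
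\item[(b)] If the rate exceeds $1/(e\ln2)$, that is, if $c<e$, then whp $P_K(\I)$ has a point of mass less than $K$. So $\one_\K$ does not solve the usual linear relaxation.
\end{enumerate}
\end{proposition}

These three results are proved in Appendix~\ref{ap:conv}.

The function $\rho$ appears on both sides for the following reason. A refinement can leave each positive test with a single defective, and an average defective is then in a fraction $1/K$ of the positive tests. About $Ke^{(1-c\rho(\nu))L}$ intruders are in at least this fraction of them. When these outnumber the defectives, they can be trimmed into perfect decoys. Theorem~\ref{thm:land} says that, apart from masked defectives, nothing else gets in the way.

\section{Conclusions and further work}

With Bernoulli designs and $\beta>1/2$, robust polynomial-time decoding is possible beyond the rate of \DD. Subject to the hardness of the hidden partition problem, it stops at $R^\circ(\beta)$, which is always below $0.549$. In very sparse regimes robustness then costs at least a quarter more tests than separate decoding uses. Our results are asymptotic, and we have not simulated \SLP. We close with three questions.
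\begin{enumerate}
\item The refinement in Theorem~\ref{thm:red} discards the original tests once they are implied by sharper ones. Is the threshold the same if tests may only be added and shuffled?
\item Does Theorem~\ref{thm:land} hold for $\nu<1/2$? These values do not affect $R^\circ(\beta)$.
\item Is there a version of \eqref{eq:land} for noisy tests?
\end{enumerate}

\appendix

\section{Proofs: achievability}\label{ap:ach}

In this appendix the hypotheses of Theorem~\ref{thm:land} are in force. For $z\in[0,1]^N$ write
\[
m(z)=\sum_{i\in\K}(1-z_i),\qquad
\Gamma(z)=\ip z{\one_\K-z}=\sum_{i\in\K}z_i(1-z_i)-\sum_{j\notin\K}z_j^2 .
\]
Since $m(z)\le K$, the theorem follows from the next two propositions.

\begin{proposition}\label{prop:near}
There are constants $\eta,c'>0$ such that whp $\Gamma(z)\ge c'm(z)$ for all $z\in P_K(\I)$ with $m(z)\le\eta K$.
\end{proposition}

\begin{proposition}\label{prop:far}
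For each $\eta>0$ there is a constant $c''>0$ such that whp $\Gamma(z)\ge c''K$ for all $z\in P_K(\I)$ with $m(z)\ge\eta K$.
\end{proposition}

\subsection{Points near the defective set}

\begin{proof}[Proof of Proposition~\ref{prop:near}]
The number of tests private to a given defective is binomial with mean $(c\nu e^{-\nu}+o(1))L$, and $\ln K=(\frac{1-\beta}\beta+o(1))L$. By \eqref{eq:cond} and \eqref{eq:lower}, there is a constant $\alpha>0$ such that whp every defective has at least $\ell=\lceil\alpha L\rceil$ private tests. Call the first $\ell$ of them its \emph{chosen} tests. By \eqref{eq:upper}, there is a constant $B\ge1$ such that whp every item is in at most $B\ell$ tests. Put $\tau=1/(20B)$.

For a set $D$ of defectives and a set $F$ of nondefectives, let $e(F,D)$ count the incidences between items of $F$ and chosen tests of members of $D$. Given the defective columns, if $|D|=|F|=s$ then $e(F,D)\sim\mathrm{Bin}(s^2\ell,p)$. For a small enough constant $\eta_1\in(0,1)$ and all $s\le\eta_1K$, \eqref{eq:upper} gives
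\[
\pr\big(e(F,D)\ge\tau^2\ell s\big)\le(e\eta_1/\tau^2)^{\tau^2\ell s}\le N^{-3s}.
\]
There are at most $N^{2s}$ such pairs. So whp
\begin{equation}\label{eq:exp}
e(F,D)\le\tau^2\ell s\qquad\text{whenever }|D|,|F|\le s\le\eta_1K .
\end{equation}

Take $\eta=\tau\eta_1/2$, and let $z\in P_K(\I)$ have $m=m(z)\le\eta K$. Write $u_i=1-z_i$ for $i\in\K$. The nondefectives have total mass at most $m$, and they put mass at least $u_i$ on each chosen test of $i$.

Let $D=\{i:u_i\ge\tau\}$. If $D\neq\emptyset$ then $m\ge\tau$, and $s=\lceil m/\tau\rceil$ satisfies $\max\{|D|,m\}\le s\le2m/\tau\le\eta_1K$. As $0\le z_j\le1$,
\[
\ell\sum_{i\in D}u_i\le\sum_{j\notin\K}z_j\,e(\{j\},D)\le\max_{|F|=s}e(F,D)\le2\tau\ell m .
\]
So in all cases $\sum_{i\in D}u_i\le2\tau m$, and hence $\sum_iu_i^2\le3\tau m$.

The chosen tests of the defectives outside $D$ demand a total mass of at least $\ell m(1-2\tau)$, and each demands less than $\tau$. At most $2m$ nondefectives have $z_j>1/2$, and the tests containing them account for at most $2mB\ell\tau$ of this demand. The rest is met by nondefectives with $z_j\le1/2$. Their total mass $m'$ therefore satisfies $B\ell m'\ge\ell m(1-2\tau)-2mB\ell\tau$, which gives $m'\ge(1/B-4\tau)m$. Finally,
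\[
\Gamma(z)=\Big(m-\sum_{j\notin\K}z_j\Big)+\sum_{j\notin\K}z_j(1-z_j)-\sum_{i\in\K}u_i^2\ \ge\ \frac{m'}2-3\tau m\ \ge\ \frac m{4B}.\qedhere
\]
\end{proof}

\subsection{Two inequalities for the potential}

Far from $\one_\K$ we need the exact constant. Think of $V(r,M)$ as the cost of bringing further mass $r$ into a test, using nondefectives of total mass $MK$. Mass on the defectives lowers this cost, because defectives are over-represented in the positive tests. On the other hand, if $\Gamma(z)\le0$ then some of the nondefective mass comes in large pieces, and this raises the cost. The next two lemmas show that the second effect makes up for the first.

Write
\[
\gamma=\frac{5\nu}7,\qquad\lambda_0=\ln\frac1\nu,\qquad J=V(1,1)=\lambda_0-(1-\nu)>0,
\]
and $\ln_+y=\ln\max\{y,1\}$. From \eqref{eq:V},
\begin{equation}\label{eq:grad}
\frac{\partial V}{\partial r}=\ln_+\frac r{\nu M},\qquad\frac{\partial V}{\partial M}=-\Big(\frac rM-\nu\Big)_+ .
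\end{equation}

\begin{lemma}\label{lem:step}
Let $M>0$, $0<w\le1$ and $r\le33/28$. Put $x=r/M$ and $\lambda=\big(V(r,M)-V(r-w,M)\big)/w$. Then
\[
\nu(e^\lambda-1)+\gamma w\ln_+(x/\nu)\ \le\ (x-\nu)_+ .
\]
\end{lemma}

\begin{proof}
Both sides vanish if $x\le\nu$, so let $u=x-\nu>0$ and $h=w/M$. By \eqref{eq:grad}, $\lambda$ is the average of $\ln_+(y/\nu)$ over $y\in[x-h,x]$. By Jensen's inequality, $\nu(e^\lambda-1)$ is at most the average of $(y-\nu)_+$ over the same interval.

If $h\le u$, this average is $u-h/2$, and we need $\gamma M\ln(x/\nu)\le1/2$. Since $\ln y\le y/e$, the left side is at most $5r/(7e)<1/2$.

If $h>u$, the average is $u^2/(2h)$. Put $q=\sqrt{\nu/x}$. The inequality $\ln y\le(y-1)/\sqrt y$ for $y\ge1$ gives $\ln(x/\nu)\le uq/\nu$. After dividing by $u$, it is enough to show that
\[
\frac57wq+\frac u{2h}\le1 .
\]
This is clear if $wq\le0.7$. Otherwise $w,q>0.7$, and $u/(2h)=r(1-q^2)/(2w)\le0.85(1-q^2)$. The function $5q/7+0.85(1-q^2)$ is decreasing on $[0.7,1]$ and is less than $0.94$ at $q=0.7$.
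\end{proof}

For values $z_i\in[0,1]$ on the defectives, write
\begin{equation}\label{eq:mu}
\mu=\frac1K\sum_{i\in\K}z_i,\qquad M=1-\mu,\qquad v=\frac1K\sum_{i\in\K}z_i(1-z_i).
\end{equation}
The variance of these $K$ values is $\mu M-v$.

\begin{lemma}\label{lem:start}
Fix $\eta>0$. Let $t$ be a Bernoulli$(p)$ test conditioned to be positive. Uniformly over $(z_i)_{i\in\K}$ with $M\ge\eta/2$, and over $0\le\delta\le\gamma v$,
\[
\E\,V\big(1+\delta-z(t\cap\K),M\big)\ \ge\ JM-\lambda_0(\gamma v-\delta)-o(1).
\]
\end{lemma}

\begin{proof}
Write $\E_i$ for an average over $i\in\K$, and set
\[
x_i=\frac{1+\delta-z_i}{M+\delta},\qquad y_i=\nu+(1-\nu)x_i,\qquad\theta_i=\lambda_0+\ln y_i\ge0 .
\]
Then $\E_ix_i=\E_iy_i=1$, so $\E_i\theta_i\le\lambda_0$. Let
\[
U=\E_i\big[\theta_i(1+\delta-z_i)-\nu M(e^{\theta_i}-1)\big]=JM+\lambda_0\delta+(M+\delta)\,\E_i[x_i\ln y_i].
\]
We have $\ln y_i\ge1-1/y_i=(1-\nu)(x_i-1)/y_i$ and $x_i/y_i=1+\nu(x_i-1)/y_i$. Hence
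\[
(M+\delta)\,\E_i[x_i\ln y_i]\ \ge\ \nu(1-\nu)\,\E_i\frac{(z_i-\mu)^2}{(M+\delta)y_i}\ \ge\ \nu(1-\nu)(\mu M-v).
\]
The last step uses $(M+\delta)y_i\le1+\delta-\nu\mu\le1$, which holds because $\delta\le\gamma v\le\nu\mu$. By Lemma~\ref{lem:num}, $\nu(1-\nu)\ge\gamma\lambda_0$. So, with $\xi=\lambda_0(\gamma v-\delta)\ge0$,
\begin{equation}\label{eq:U}
U\ \ge\ JM+\gamma\lambda_0\mu M-\xi .
\end{equation}

Let $k=|t\cap\K|$. As $N\to\infty$,
\[
\E(k-1)\to b:=\frac\nu{1-e^{-\nu}}-1,\qquad\pr(k=1)\to\pi:=\frac\nu{e^\nu-1}.
\]
Choose $i$ uniformly from $t\cap\K$. It is uniform on $\K$ and independent of $k$. Given $i$, the other defectives in $t$ have expected total mass at most $b\mu+o(1)$.

Suppose that $\gamma M\ge b$. Take $\lambda=\theta_i$ in \eqref{eq:V}. The expectation in the lemma is then at least $U-\lambda_0b\mu-o(1)$, which is at least $JM-\xi-o(1)$ by \eqref{eq:U}.

Suppose instead that $\gamma M<b$, so that $\gamma\mu>\gamma-b$. Take $\lambda=\theta_i$ if $k=1$, and $\lambda=0$ otherwise. The expectation is then at least
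\[
\pi U-o(1)\ \ge\ \pi M\big(J+\lambda_0(\gamma-b)\big)-\xi-o(1),
\]
and this is at least $JM-\xi-o(1)$ by Lemma~\ref{lem:num}.
\end{proof}

\subsection{Points far from the defective set}

\begin{proof}[Proof of Proposition~\ref{prop:far}]
Since $c\rho(\nu)>1$ and $J>0$, the constant
\[
g=c(1-e^{-\nu})J-(1-c\nu e^{-\nu})_+
\]
is positive. Put $c_1=g\eta/(4c)$.

\medskip\noindent\emph{Step 1: rounding.}
Let $\mathcal G$ consist of $0$ and the numbers $(1+1/L)^{-a}$ for $a=0,1,\dots$, stopping at the first one that is at most $N^{-2}$. Then $|\mathcal G|=O(L^2)$. Rounding every coordinate of $z\in P_K(\I)$ up to $\mathcal G$ keeps all the test constraints. It moves $z$ by at most $K/L+1/N\le2K/L$ in $\ell_1$, so it changes $\Gamma$ by $o(K)$. We may therefore take $c''=c_1/2$, provided that whp there is no $z\in\mathcal G^N$ that obeys the test constraints and has, in the notation \eqref{eq:mu},
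\begin{equation}\label{eq:bad}
M\ge\eta/2,\qquad\sum_{j\notin\K}z_j\le K(M+2/L),\qquad\sum_{j\notin\K}z_j^2\ge K(v-c_1).
\end{equation}
The last condition says that $\Gamma(z)\le c_1K$.

\medskip\noindent\emph{Step 2: adding the nondefectives one at a time.}
Consider any $z\in\mathcal G^N$ that satisfies the first two conditions in \eqref{eq:bad}. List the nondefectives in its support as $j_1,\dots,j_s$, in decreasing order of value, with ties broken by index. Let $w_l=z_{j_l}$. Put $\delta=\gamma(v-c_1)_+$. For $0\le l\le s$ and each positive test $t$, put
\begin{gather*}
M_l=M+\frac3L-\frac1K\sum_{h\le l}w_h,\qquad
\delta_l=\Big(\delta-\frac\gamma K\sum_{h\le l}w_h^2\Big)_+,\\
r_{t,l}=1+\delta_l-z(t\cap\K)-\sum_{h\le l}w_h\one\{j_h\in t\}.
\end{gather*}
Then $M_l\ge1/L$ and $\delta_l\le\gamma/4\le5/28$. For $l\ge1$ let
\[
\tilde r_{t,l}=r_{t,l-1}-(\delta_{l-1}-\delta_l),\qquad
\lambda_{t,l}=\frac{V(\tilde r_{t,l},M_l)-V(\tilde r_{t,l}-w_l,M_l)}{w_l}.
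\]
On the region where the first argument is at most $2$ and the second is at least $1/L$, the gradient \eqref{eq:grad} has Lipschitz constant $O(L^2)$. Also $0\le\delta_{l-1}-\delta_l\le\gamma w_l^2/K$. With $x=\tilde r_{t,l}/M_l$, Taylor's theorem and Lemma~\ref{lem:step} give
\begin{align*}
V(r_{t,l-1},M_{l-1})-V(\tilde r_{t,l},M_l)
&\le\frac{w_l}K\big(\gamma w_l\ln_+(x/\nu)-(x-\nu)_+\big)+O(L^2w_l^2/K^2)\\
&\le-w_l\,p\,(e^{\lambda_{t,l}}-1)+O(L^2w_l^2/K^2).
\end{align*}
By definition, $V(\tilde r_{t,l},M_l)-V(r_{t,l},M_l)=w_l\lambda_{t,l}\one\{j_l\in t\}$. Summing over $l$ and over the positive tests, we obtain
\begin{equation}\label{eq:tele}
\sum_tV(r_{t,0},M_0)-\sum_tV(r_{t,s},M_s)\ \le\ \sum_{l=1}^sw_l(\Lambda_l-pT_0)+O(L^3),
\end{equation}
where
\[
\Lambda_l=pT_0+\sum_{t\text{ positive}}\big(\lambda_{t,l}\one\{j_l\in t\}-p(e^{\lambda_{t,l}}-1)\big).
\]

\medskip\noindent\emph{Step 3: an upper bound for the right side.}
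Condition on $\K$ and the defective columns. The numbers $\lambda_{t,l}$ depend only on $z|_\K$, on $w_1,\dots,w_l$, and on the columns of $j_1,\dots,j_{l-1}$. Given these columns,
\[
\E\big[e^{\Lambda_l}\one\{j_l\in\pd(\I)\}\big]=(1-p)^{T_0}e^{pT_0}\prod_t\big(1+p(e^{\lambda_{t,l}}-1)\big)e^{-p(e^{\lambda_{t,l}}-1)}\le1 .
\]
So, for fixed $z$, the probability that all the $j_l$ are possible defectives and $\sum_l\Lambda_l\ge a$ is at most $e^{-a}$. The number of vectors $z$ with a given $s$ is at most
\[
\binom Ns|\mathcal G|^{K+s}\le\exp\big(sL+K+(K+s)\ln|\mathcal G|\big),
\]
because $s\ln(eK/s)\le K$. By a union bound, whp every such $z$ supported on $\pd(\I)$ satisfies
\[
\sum_{l\le s}\Lambda_l\le s(L+\ln|\mathcal G|)+K(1+\ln|\mathcal G|)+2\ln N .
\]
Deleting the last few $j_l$ gives another vector of the same kind, and does not alter the earlier $\Lambda_l$. So the corresponding bound holds for every partial sum. Since $1\ge w_1\ge\dots\ge w_s>0$, summation by parts gives $\sum_lw_l\Lambda_l\le L\sum_lw_l+o(KL)$. By \eqref{eq:counts} and the second condition in \eqref{eq:bad},
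\begin{equation}\label{eq:right}
\sum_lw_l(\Lambda_l-pT_0)\ \le\ KL\big((1-c\nu e^{-\nu})_+M+o(1)\big).
\end{equation}

\medskip\noindent\emph{Step 4: a lower bound for the left side.}
The quantity $V(r_{t,0},M_0)$ depends only on $z|_\K$ and $t\cap\K$. It is nonnegative and bounded in terms of $\eta$, and it is within $O(1/L)$ of $V(1+\delta-z(t\cap\K),M)$. Given $T_+$, the positive tests are independent and identically distributed. By Hoeffding's inequality, the average of $V(r_{t,0},M_0)$ over them is within $L^{-1/3}$ of its mean, except with probability $\exp(-\Omega(KL^{1/3}))$. There are only $\exp(O(K\ln L))$ choices of $z|_\K$. Also $\lambda_0(\gamma v-\delta)\le\gamma\lambda_0c_1\le c_1$. So by Lemma~\ref{lem:start}, whp every choice with $M\ge\eta/2$ has
\begin{equation}\label{eq:left}
\sum_tV(r_{t,0},M_0)\ \ge\ KL\big(c(1-e^{-\nu})JM-cc_1-o(1)\big).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
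Suppose that $z$ obeys the test constraints and all of \eqref{eq:bad}. The last condition gives $\delta_s=0$. So $r_{t,s}=1-z(t)\le0$ for every positive test, and the second sum in \eqref{eq:tele} vanishes. Now \eqref{eq:tele}, \eqref{eq:right} and \eqref{eq:left} give $gM\le cc_1+o(1)=g\eta/4+o(1)$. This contradicts $M\ge\eta/2$.
\end{proof}

\section{Proofs: upper bounds}\label{ap:conv}

\subsection{Masked defectives}

Part (a) of Theorem~\ref{thm:red} is a known argument (compare \cite{abj,acap}), which we include for completeness. Let $a=c\nu e^{-\nu}<(1-\beta)/\beta$ and $q_1=p(1-p)^{K-1}$. The number of masked defectives has mean $K(1-q_1)^T=Ke^{-(a+o(1))L}$, which tends to infinity. Its variance is at most its mean, since $(1-2q_1)^T\le(1-q_1)^{2T}$. Given the defective columns, the number of intruders is binomial, whp with mean $Ne^{-(a+o(1))L}$. Exchanging a masked defective for an intruder gives a satisfying set of size $K$. The number of such sets therefore tends to infinity in probability, and given $\I$ they are all equally likely to be $\K$. This proves (a).

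By Lemma~\ref{lem:shape}, both $\rho(\nu)$ and $\nu e^{-\nu}$ increase on $(0,1/2]$ and decrease on $[1,\infty)$. So $\min\{\rho(\nu),\nu e^{-\nu}\beta/(1-\beta)\}\le R^\circ(\beta)\ln2$ for every $\nu>0$. This proves the last sentence of the theorem.

\subsection{Reduction to a hidden partition}\label{ap:red}

\begin{proof}[Proof of Theorem~\ref{thm:red}(b)]
For a small constant $\varepsilon>0$, put
\[
n=\lceil(1+\varepsilon)(1-e^{-\nu})T\rceil,\qquad\Delta=\lceil(1+2\varepsilon)(1-e^{-\nu})T/K\rceil .
\]
Call an intruder \emph{strong} if it is in at least $\Delta$ tests. Given defective columns for which \eqref{eq:counts} holds, \eqref{eq:ld} shows that the nondefectives are independently strong with probability
\[
\exp\Big(-cL\big(\nu e^{-\nu}+(1-e^{-\nu})V(1+2\varepsilon,1)+o(1)\big)\Big).
\]
As $c\rho(\nu)<1$, we can fix $\varepsilon,\kappa_0>0$ so that whp there are at least $KN^{\kappa_0}$ strong intruders.

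Let $X\sim\mathrm{Bin}(n,1/K)$. By Chernoff's bound and Cauchy--Schwarz, $\E[X\one\{X>\Delta\}]\le N^{-\kappa_1}$ for some $\kappa_1>0$ and all large $N$. Fix $0<\kappa<\min\{\kappa_0,\kappa_1,1-\beta\}$ and let $H=\lceil N^\kappa\rceil$.

Independently of $\I$, draw an $n\times K(H-1)$ matrix $Z$ of independent Bernoulli$(1/K)$ entries. Call a column \emph{heavy} if it has more than $\Delta$ ones, and call a row \emph{clean} if it has zeros in all the heavy columns. The expected number of rows that are not clean is at most $KHN^{-\kappa_1}=o(K)$. So whp there are at least $T_+$ clean rows and at least $KH$ strong intruders. Call this event $\mathcal E$.

Outside $\mathcal E$, label the columns of $Z$ by uniformly random distinct nondefectives, and give the rows independent uniform owners in $\K$. On $\mathcal E$, proceed as follows.
\begin{enumerate}
\item Identify the first $T_+$ clean rows, which form a set $\mathcal R$, with the positive tests of $\I$.
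\item Give each row of $\mathcal R$ an owner chosen uniformly from the defectives in its test. Give the other rows independent uniform owners in $\K$.
\item Label the columns of $Z$ by uniformly random distinct strong intruders.
\item A column that is not heavy has some number $d\le\Delta$ of ones in $\mathcal R$. Move these ones to a uniformly random set of $d$ of the tests that contain its label.
\end{enumerate}
In both cases, let $Y$ consist of $Z$ and the $K$ columns defined by the owners, in a uniformly random order.

We check that $Y$ and its labels have the stated law. Before step 4, condition on $\K$, $Z$, $T_+$ and the number of strong intruders; these determine whether $\mathcal E$ holds. By symmetry, the owners are then independent and uniform, and the labels are uniform and independent of them.

For step 4, condition on all of the following: the defective columns, the owners, the strong intruders and their numbers of tests, the labels, the heavy columns, the entries of $Z$ outside $\mathcal R$, and the column sums of $Z$ inside $\mathcal R$. The parts in $\mathcal R$ of the other columns of $Z$ are then independent uniform subsets of $\mathcal R$ of given sizes. So are the columns of the strong intruders, and a uniform subset of a uniform subset is uniform. Hence step 4 does not change the joint law of $Z$, the owners and the labels.

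On $\mathcal E$, every label is in $\pd(\I)$, and every positive test of $\I$ contains the corresponding row of $Y$. So every set that satisfies the new instance satisfies $\I$. The set $\K$ satisfies the new instance because every row has an owner.
\end{proof}

\subsection{Low-degree polynomials}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
Let $D=\lfloor H^{1/11}\rfloor$. We show that
\begin{equation}\label{eq:corr}
\big(\E[xf(Y)]\big)^2\le(1+o(1))H^{-2}\,\E f(Y)^2 .
\end{equation}
This gives $\E(f-x)^2\ge1/H-(1+o(1))/H^2$, as required.

Split the columns at random into $K$ groups of size $H$, each with one planted column. It is enough to prove \eqref{eq:corr} conditionally on this split, by Cauchy--Schwarz. Index the columns by pairs $(g,h)$, where $g$ is the group. Let $s_g$ be the position of the planted column in group $g$, and let $o_t$ be the group that owns row $t$. These variables are all independent and uniform. We may take $x=\one\{s_1=1\}$, and we call $(1,1)$ the \emph{root} column.

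Let $\sigma^2=K^{-1}(1-K^{-1})$. For an entry $e=(t,g,h)$ we can write
\[
\chi_e:=\frac{Y_e-1/K}\sigma=A_e\zeta_e+B_e,\qquad
A_e=\one\{s_g\ne h\},\qquad B_e=\one\{s_g=h\}\frac{\one\{o_t=g\}-1/K}\sigma .
\]
Here the $\zeta_e$ are independent standardised Bernoulli$(1/K)$ variables, independent of $s$ and $o$. For a set $\alpha$ of entries, write $\chi_\alpha=\prod_{e\in\alpha}\chi_e$, and similarly for $A$, $B$ and $\zeta$. Expand $f=\sum_{|\alpha|\le D}f_\alpha\chi_\alpha$. The products $\zeta_\psi$ are orthonormal, so
\[
\E f^2\ge\E\big(\E[f\mid\zeta]\big)^2=\sum_\psi\Big(\sum_{\alpha\supseteq\psi}f_\alpha\,\E[A_\psi B_{\alpha\setminus\psi}]\Big)^2,
\qquad
\E[xf]=\sum_\alpha f_\alpha\,\E[xB_\alpha].
\]
For $|\alpha|\le D$ we have $\E A_\alpha\ge1-D/H\ge1/2$. So we can define numbers $u_\alpha$ recursively by
\begin{equation}\label{eq:rec}
\sum_{\psi\subseteq\alpha}u_\psi\,\E[A_\psi B_{\alpha\setminus\psi}]=\E[xB_\alpha].
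\end{equation}
Cauchy--Schwarz gives $(\E[xf])^2\le\E f^2\sum_\alpha u_\alpha^2$. Since $u_\emptyset=1/H$, it remains to show that the other terms of the sum total $o(H^{-2})$. We prove three facts, each by induction on $|\alpha|$.

\medskip\noindent\emph{(i) If some row occurs in exactly one entry $e$ of $\alpha$, then $u_\alpha=0$.}
Averaging over the owner of that row kills the right side of \eqref{eq:rec}, and every term with $e\notin\psi$. The terms with $e\in\psi\ne\alpha$ vanish by induction.

\medskip\noindent\emph{(ii) Suppose that $\alpha=\alpha'\cup\alpha''$, where $\alpha''$ is nonempty, avoids group $1$, and shares no row or group with $\alpha'$. Then $u_\alpha=0$.}
By induction, the proper subsets $\psi$ that meet $\alpha''$ contribute nothing to \eqref{eq:rec}. By independence, and \eqref{eq:rec} for $\alpha'$, the subsets of $\alpha'$ contribute $\E[xB_{\alpha'}]\,\E[B_{\alpha''}]=\E[xB_\alpha]$.

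\medskip\noindent\emph{(iii) If $\alpha$ has $d$ entries and uses $k$ columns other than the root, then}
\[
|u_\alpha|\le4^dd!\;W(\alpha),\qquad\text{where }W(\alpha)=(3/\sqrt K)^dH^{-k-1}.
\]
For $r$ distinct groups, $\E\prod_g|\one\{o_t=g\}-1/K|\le(r+1)K^{-r}\le(2/K)^r$. The product $B_\omega$ vanishes unless all the columns of $\omega$ are planted, and then they lie in distinct groups. So if $\omega$ uses $j$ columns, then $\E|B_\omega|\le(3/\sqrt K)^{|\omega|}H^{-j}$. In the same way, $|\E[xB_\alpha]|\le W(\alpha)$. The product $A_\psi B_{\alpha\setminus\psi}$ vanishes unless $\psi$ and $\alpha\setminus\psi$ use disjoint sets of columns. Hence $W(\psi)\,|\E[A_\psi B_{\alpha\setminus\psi}]|\le W(\alpha)$. For $d\ge1$, \eqref{eq:rec} now gives
\[
\frac{|u_\alpha|}{W(\alpha)}\le2+2\sum_{j<d}\binom dj4^jj!\le4^dd!\,.
\]
The last inequality is an equality for $d=1$. For $d\ge2$ it holds because the sum over $j$ is at most $(e^{1/4}-1)4^dd!$.

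\medskip
Consider the sets $\alpha$ with $u_\alpha\ne0$ that have $d\ge1$ entries, $a$ rows, $g$ groups other than group $1$, and $k\ge g$ columns other than the root. By (i), $a\le d/2$. By (ii), the entries form a connected bipartite multigraph on $a$ rows and $g+1$ groups, so $d\ge a+g$. Choosing the groups, columns, rows and entries in turn shows that there are at most
\[
K^g\big((g+1)H\big)^kn^a\big(a(k+1)\big)^d\le(4D^3)^dK^gH^kn^a
\]
such sets. By (iii), and since $H\le K\le n$, their total contribution is at most
\begin{align*}
H^{-2}(576D^5)^d\Big(\frac nK\Big)^aK^{-(d-a-g)}H^{-k}
&\le H^{-2}(576D^5)^d\Big(\frac nK\Big)^aH^{-(d-a)}\\
&\le H^{-2}\Big(576D^5\sqrt{\frac n{KH}}\,\Big)^d .
\end{align*}
For each $d$ there are at most $8^d$ triples $(a,g,k)$. Also $D^5\sqrt{n/(KH)}=O(H^{-1/22}\sqrt L)=o(1)$. So the sum over $d\ge1$ is $o(H^{-2})$.
\end{proof}

\subsection{Fractional satisfying sets}

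\begin{proof}[Proof of Proposition~\ref{prop:frac}]
(a) Take the first $KH$ strong intruders of Appendix~\ref{ap:red}. Given their numbers of tests, each lies in a given positive test independently, with probability at least $\Delta/T_+=(1+2\varepsilon-o(1))/K$. By Chernoff's bound, whp every positive test contains at least $H$ of them. Put mass $1/H$ on each of them, and no mass elsewhere.

(b) Let $y=\nu e^{-\nu}$. By \eqref{eq:counts} and \eqref{eq:ld}, a nondefective is intruding and lies in at least $(1+2\varepsilon)T_1/K$ private tests with probability
\[
\exp\big(-cLy(1+V(1+2\varepsilon,1))+o(L)\big).
\]
Now $y(1+V(1,1))\le y(\nu-\ln\nu)=y\ln(1/y)\le1/e$. As $c<e$, for small $\varepsilon$ and $\kappa$ there are whp at least $KH$ such items, where $H=\lceil N^\kappa\rceil$. As in (a), whp every private test contains at least $(1+\varepsilon)H$ of the first $KH$ of them. Put mass $1/(2(1+\varepsilon)H)$ on each of these, and mass $1/2$ on each defective. Every positive test receives mass at least $1$, and the total mass is less than $K$.
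\end{proof}

\section{Proofs: background facts}

We use three standard binomial estimates. If $X$ is binomial with mean $m$, then
\begin{align}
\pr(X\ge s)&\le(em/s)^s&&\text{for }s>0,\label{eq:upper}\\
\pr(X\le s)&\le e^{-m}(em/s)^s&&\text{for }0<s\le m.\label{eq:lower}
\end{align}
For fixed $a,x>0$ and $n=(a+o(1))KL$, Chernoff's bound and Stirling's formula give
\begin{equation}\label{eq:ld}
\pr\big(\mathrm{Bin}(n,p)\ge(x+o(1))\,n/K\big)=\exp\big(-aL\,V(x,1)+o(L)\big).
\end{equation}

\begin{lemma}\label{lem:shape}
There is $\nu^*\in(1/2,1)$ such that $\rho$ is strictly increasing on $(0,\nu^*]$ and strictly decreasing on $[\nu^*,\infty)$.
\end{lemma}

\begin{proof}
For $\nu\ge1$, $\rho(\nu)=\nu e^{-\nu}$ is strictly decreasing. For $\nu<1$,
\[
\rho'(\nu)=e^{-\nu}(1-\nu)\Big(\frac{\ln(1/\nu)}{1-\nu}-\frac{e^\nu-1}\nu\Big).
\]
The first fraction is strictly decreasing and the second is increasing. Their difference is positive at $\nu=1/2$, and tends to $2-e<0$ as $\nu\to1$.
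\end{proof}

\begin{lemma}\label{lem:num}
Let $1/2\le\nu<1$, and let $\gamma$, $\lambda_0$, $J$, $b$ and $\pi$ be as in Appendix~\ref{ap:ach}. Then
\[
\nu(1-\nu)\ge\gamma\lambda_0\qquad\text{and}\qquad\pi\big(J+\lambda_0(\gamma-b)\big)\ge J .
\]
\end{lemma}

\begin{proof}
The function $(1-\nu)/\lambda_0=\int_0^1\nu^s\,ds$ is increasing and concave. It equals $1/(2\ln2)>0.72$ at $\nu=1/2$, and tends to $1$ as $\nu\to1$. As $0.72>5/7$, the first inequality follows. Concavity also gives $J/\lambda_0=1-(1-\nu)/\lambda_0\le0.56(1-\nu)$.

The second inequality is equivalent to
\[
\frac b\nu+\frac J{\lambda_0}\cdot\frac{e^\nu-1-\nu}{\nu^2}\le\frac57 .
\]
We have $b=\frac\nu2+\frac\nu2\coth\frac\nu2-1\le\frac\nu2+\frac{\nu^2}{12}$. The power series of $(1-\nu)(e^\nu-1-\nu)/\nu^2$ begins $\frac12-\frac\nu3-\frac{\nu^2}8$, and all its later coefficients are negative. So the left side is at most
\[
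\frac12+\frac\nu{12}+0.56\Big(\frac12-\frac\nu3-\frac{\nu^2}8\Big).
\]
This is decreasing in $\nu$, and at $\nu=1/2$ it is less than $0.711<5/7$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{acap} M. Aldridge. The capacity of Bernoulli nonadaptive group testing. \emph{IEEE Trans. Inform. Theory} 63(11):7142--7148, 2017.

\bibitem{aopt} M. Aldridge. On the optimality of some group testing algorithms. In \emph{Proc. ISIT}, 2017. arXiv:1705.02708.

\bibitem{abj} M. Aldridge, L. Baldassini and O. Johnson. Group testing algorithms: bounds and simulations. \emph{IEEE Trans. Inform. Theory} 60(6):3671--3687, 2014. arXiv:1306.6438.

\bibitem{bs} A. Blum and J. Spencer. Coloring random and semi-random $k$-colorable graphs. \emph{J. Algorithms} 19(2):204--234, 1995.

\bibitem{cwb} E. J. Cand\`es, M. B. Wakin and S. P. Boyd. Enhancing sparsity by reweighted $\ell_1$ minimization. \emph{J. Fourier Anal. Appl.} 14:877--905, 2008.

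\bibitem{chan} C. L. Chan, P. H. Che, S. Jaggi and V. Saligrama. Non-adaptive probabilistic group testing with noisy measurements: near-optimal bounds with efficient algorithms. In \emph{Proc. Allerton Conference}, 1832--1839, 2011.

\bibitem{cghl} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick. Optimal group testing. In \emph{Proc. COLT}, 1374--1388, 2020. arXiv:1911.02287.

\bibitem{cghwz} A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein and I. Zadik. Statistical and computational phase transitions in group testing. In \emph{Proc. COLT}, 2022.

\bibitem{fk} U. Feige and J. Kilian. Heuristics for semirandom graph problems. \emph{J. Comput. System Sci.} 63(4):639--671, 2001.

\bibitem{kllst} J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random sparse recovery in nearly-linear time. In \emph{Proc. COLT}, 2023.

\bibitem{mm} D. Malioutov and M. Malyutov. Boolean compressed sensing: LP relaxation for group testing. In \emph{Proc. ICASSP}, 3305--3308, 2012.

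\bibitem{man} O. L. Mangasarian. Machine learning via polyhedral concave minimization. In \emph{Applied Mathematics and Parallel Computing}, Physica-Verlag, 1996.

\bibitem{mpw} A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? In \emph{Proc. STOC}, 2016.

\bibitem{rag} M. Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. \emph{Oper. Res.} 17(4):680--684, 1969.

\bibitem{sc16} J. Scarlett and V. Cevher. Phase transitions in group testing. In \emph{Proc. SODA}, 40--53, 2016.

\bibitem{sc18} J. Scarlett and V. Cevher. Near-optimal noisy group testing via separate decoding of items. \emph{IEEE J. Sel. Topics Signal Process.} 12(5):902--915, 2018.

\bibitem{schapire} R. E. Schapire. Drifting games. \emph{Machine Learning} 43(3):265--291, 2001.

\bibitem{sw} T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.} 50(3):1833--1858, 2022.

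\end{thebibliography}

\end{document}
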